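\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{One Level Argument Suffices: Multi-objective Evolutionary Algorithms for Monotone Submodular Functions over Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary algorithms are meant to work without being tailored to a problem. In support of this, Qian, Liu, Feng and Tang argued that one such algorithm, the GSEMO, matches or beats the best known approximation ratios for three classes of monotone submodular functions over sequences. Each class received its own one-step lemma and its own induction. We give a simpler proof with a single running time argument. For prefix monotone submodular functions, this argument needs only one telescoping sum. Weakly monotone and strongly submodular functions need no analysis of their own: by repeating one item many times, we show that they form a subclass of the first class, with curvature at most $1$. Both results keep their original ratios and time bounds. For DAG monotone submodular functions with degree parameter $\Delta$, the same argument gives the previously known ratio $1-e^{-1/(2\Delta)}$ within the original time bound. We show that the stronger ratio $1-e^{-1/2}$ claimed for this class is false for every $\Delta\ge2$, and that our ratio is asymptotically tight.
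\end{abstract}

\section{Introduction}

Evolutionary algorithms (EAs) improve a population of solutions by random variation and selection, and use the objective function only as a black box. A theory that does justice to this generality has to cover whole classes of problems. Submodular maximization has become a standard test case.

For a monotone submodular set function under a size constraint, Nemhauser et al.~\cite{nwf} proved that the greedy algorithm has ratio $1-1/e$, because each step shrinks the gap to the optimum by a fixed factor. Friedrich and Neumann~\cite{fn} proved that the GSEMO, a basic multi-objective EA, reaches this ratio in polynomial expected time by performing greedy steps through mutation. Crawford~\cite{crawford} obtained faster bounds for a slightly smaller ratio that holds in expectation.

When the order of the items matters, the problem becomes
\begin{equation}\label{eq:problem}
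\max\nolimits_{s\in\cS} f(s)\quad\text{s.t.}\quad |s|\le k,
\end{equation}
where $\cS$ is the set of sequences over $n$ items. Alaei et al.~\cite{alaei} and Streeter and Golovin~\cite{sg} gave conditions under which greedily appending items has ratio $1-1/e$. Zhang et al.~\cite{zhang} weakened these conditions and obtained $(1-e^{-\sigma})/\sigma$, where $\sigma$ is a curvature. Bernardini et al.~\cite{bfp} introduced a greedy algorithm that may insert at any position. Tschiatschek et al.~\cite{tsk} studied objectives defined through a directed acyclic graph (DAG), and gave the ratio $1-e^{-1/(2\Delta)}$ for a degree parameter $\Delta$.

Qian et al.~\cite{qlft}, extending~\cite{qft}, analyzed the GSEMO in all these settings. Their main result is that it always attains at least the best known ratio. The proof consists of three one-step lemmas, each followed by an induction with its own progress measure. We prove that result from one short running time lemma. Our Theorems~1--4 contain the theorems with the same numbers in~\cite{qlft}.
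\begin{itemize}
\item[(1)] For prefix monotone submodular $f$, the ratio $(1-e^{-\sigma})/\sigma$ is attained in expected time at most $2ek^2(k+1)n$ (\textbf{Theorem~\ref{th:prefix}}). The ratio is $1-1/e$ for the subclasses of~\cite{sg} and~\cite{alaei} (\textbf{Theorems~\ref{th:suffix} and~\ref{th:subseq}}).
\item[(2)] For weakly monotone and strongly submodular $f$, the ratio $1-1/e$ is attained in the same time (\textbf{Theorem~\ref{th:weak}}). This is a special case of~(1).
\item[(3)] For DAG monotone submodular $f$, the ratio $1-e^{-1/(2\Delta)}$ is attained in expected time at most $4ek^2n^2$ (\textbf{Theorem~\ref{th:dag}}). Theorem~5 of~\cite{qlft} asserts $1-e^{-1/2}$ instead. We prove that assertion only for $\Delta=1$, and refute it for every $\Delta\ge2$ (\textbf{Theorem~\ref{th:lower}}).
\end{itemize}

The main simplification is the inclusion behind~(2), which we have not seen noted before. It removes the longest lemma of~\cite{qlft}, an argument that interleaves the current sequence with an optimal one, together with the induction that follows it. For~(1) the ingredients are known: the levels of~\cite{fn}, the mutation probabilities of~\cite{qlft} and the telescoping sum of~\cite{zhang}. We define the levels by the remaining gap, as in~\cite{nwf}. This leaves no recurrence to solve, and it also covers curvatures larger than $k$, which the earlier induction does not. The negative part of~(3) is foreshadowed by Mitrovic et al.~\cite{mkfkk}, who derived conditional hardness for graph-based objectives from the densest $k$-subgraph problem. Our lower bound concerns only the GSEMO, but it is unconditional.

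Sections~\ref{sec:problem} and~\ref{sec:ea} describe the problems and the algorithm, and the latter contains the running time lemma. Sections~\ref{sec:prefix} to~\ref{sec:dag} treat the three classes in turn, and Section~\ref{sec:end} concludes. None of the proofs relies on an outside result.

\section{Monotone Submodular Maximization over Sequences}\label{sec:problem}

The definitions are those of~\cite{qlft}. Let $V$ be a set of $n$ items and $\cS$ the set of finite sequences over $V$, with repetitions allowed. We write $|s|$ for length, $\oplus$ for concatenation, and $v^i$ for $i$ copies of the item $v$. Throughout, $f:\cS\to\mathbb{R}_+$ is nonnegative, $f(\emptyset)=0$ and $k\ge1$. We fix an optimal sequence $o=(o_1,\dots,o_{|o|})$ for Eq.~\eqref{eq:problem} and put $\OPT=f(o)$.

\subsection{Monotonicity}

\begin{definition}[Monotonicity]
The function $f$ is \emph{subsequence}, \emph{prefix} or \emph{suffix monotone} if $f(s)\le f(t)$ whenever $s$ is, respectively, a subsequence, a prefix or a suffix of $t$. It is \emph{weakly monotone} if any $s,t\in\cS$ have a common supersequence $w$ with $|w|\le|s|+|t|$ and $f(w)\ge f(s)$.
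\end{definition}

\subsection{Submodularity}

\begin{definition}[Submodularity]
The function $f$ is \emph{strongly submodular} if
\begin{equation}\label{eq:strong}
f(t\oplus v\oplus u)-f(t\oplus u)\le f(s\oplus v\oplus u)-f(s\oplus u)
\end{equation}
for all $v\in V$, all $t,u\in\cS$ and all subsequences $s$ of $t$. It is \emph{subsequence submodular} if this holds for $u=\emptyset$. It is \emph{prefix submodular} if this holds whenever $u=\emptyset$ and $s$ is a prefix of $t$.
\end{definition}

\begin{definition}[Curvature]
The curvature of $f$ with respect to $o$ is
\[
\sigma_{o,k-1}=\max_{0<|s|\le k-1}\left\{1-\frac{f(s\oplus o)-f(o)}{f(s)}\right\}.
\]
\end{definition}

Clearing the denominator shows that $\sigma=\sigma_{o,k-1}$ satisfies
\begin{equation}\label{eq:curv}
f(s\oplus o)-f(s)\ge\OPT-\sigma f(s)\qquad\text{whenever }|s|<k,
\end{equation}
the case $s=\emptyset$ being an identity. We use only this inequality, which also makes sense when a denominator vanishes.

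\subsection{Problem Classes}

The first class consists of the \emph{prefix monotone submodular} functions, which are prefix monotone and prefix submodular. The second consists of the functions that are weakly monotone and strongly submodular. The third is the following, and it is the only one in which sequences may not repeat items.

\begin{definition}[DAG Monotone Submodularity]
Let $G=(V,E)$ be a directed graph whose only cycles are self-loops. Let $h:2^E\to\mathbb{R}_+$ be a monotone submodular set function with $h(\emptyset)=0$. The associated \emph{DAG monotone submodular} function is $f(s)=h(\{(s_i,s_j)\in E: i\le j\})$.
\end{definition}

Here $\Delta\ge1$ denotes the smaller of the largest indegree and the largest outdegree of $G$. Our results hold whether or not self-loops count towards the degrees.

\section{The Multi-objective Evolutionary Algorithm}\label{sec:ea}

Put $f_1(s)=f(s)$ if $|s|<2k$, and $f_1(s)=-\infty$ otherwise. A sequence $s$ \emph{weakly dominates} $t$ if $f_1(s)\ge f_1(t)$ and $|s|\le|t|$. It \emph{dominates} $t$ if, in addition, one of the inequalities is strict. The GSEMO of~\cite{qlft} starts with the population $P=\{\emptyset\}$ and repeats three steps.
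\begin{enumerate}
\item Choose $s\in P$ uniformly at random.
\item Draw $r$ from the Poisson distribution with mean $1$, and obtain $s'$ from $s$ by $r$ successive operations. Each is an insertion or a deletion, with probability $1/2$ each. An insertion puts a uniformly random item at a uniformly random position; if repetitions are forbidden, the item is drawn from those not present. A deletion removes a uniformly random entry. An impossible operation does nothing.
\item Unless a member of $P$ dominates $s'$, remove the members that $s'$ weakly dominates and add $s'$.
\end{enumerate}
We say that the GSEMO \emph{attains ratio $\rho$} once $P$ contains some $s$ with $|s|\le k$ and $f(s)\ge\rho\cdot\OPT$. The number of iterations until then is denoted by $T$.

The empty sequence is always in $P$ and dominates all sequences of length at least $2k$. Members of $P$ have distinct lengths, so $|P|\le2k$. Also, a sequence is rejected or removed only in favor of one that weakly dominates it. These facts give all our upper bounds, through the next lemma.

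\begin{lemma}\label{lem:level}
Let $d,m$ be positive integers, let $\ell=\lfloor k/d\rfloor$, and let $\sigma,p_1,\dots,p_\ell>0$. Suppose that for $1\le j\le\ell$, every $s$ with $|s|\le d(j-1)$ has a list of at most $m$ \emph{candidates} $s'$ with
\[
\sum\nolimits_{s'}\bigl(f(s')-f(s)\bigr)\ge\OPT-\sigma f(s),
\]
each of length at most $dj$ and each obtained by mutating $s$ with probability at least $p_j$. Then the GSEMO attains ratio $(1-e^{-\sigma\ell/m})/\sigma$ with $\Ex[T]\le\sum_{j=1}^{\ell}2k/p_j$.
\end{lemma}

\begin{proof}
Define the gap $g(s)=\OPT-\sigma f(s)$ and the levels
\[
L_j=\{s:\ |s|\le dj,\ g(s)\le e^{-\sigma j/m}\,\OPT\},\qquad 0\le j\le\ell.
\]
Then $\emptyset\in L_0$, and every member of $L_\ell$ is feasible and has the required value. A sequence that weakly dominates a member of $L_j$ lies in $L_j$, so once $P$ meets a level it does so forever.

Suppose that $P$ contains some $s\in L_{j-1}$ but misses $L_j$. Then $g(s)>0$, so some candidate $s'$ gains at least $g(s)/m$. It satisfies $g(s')\le(1-\sigma/m)\,g(s)\le e^{-\sigma/m}g(s)$, and hence lies in $L_j$. The next iteration chooses $s$ and produces $s'$ with probability at least $p_j/(2k)$. The expected wait for $L_j$ is therefore at most $2k/p_j$, and we sum over $j$.
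\end{proof}

\section{Analysis for Prefix Monotone Submodular Functions}\label{sec:prefix}

For the first class, the candidates are obtained by appending one item of $o$.

\begin{theorem}\label{th:prefix}
Let $f$ be prefix monotone submodular, and let $\sigma\ge0$ satisfy Eq.~\eqref{eq:curv}, for instance $\sigma=\sigma_{o,k-1}$. Then the GSEMO attains ratio $(1-e^{-\sigma})/\sigma$, read as $1$ when $\sigma=0$, with $\Ex[T]\le2ek^2(k+1)n$.
\end{theorem}

\begin{proof}
Let $\sigma>0$ and $|s|<j\le k$. Append the items of $o$ to $s$ one at a time. By prefix submodularity, $o_i$ gains at most $f(s\oplus o_i)-f(s)$, so
\begin{equation}\label{eq:tele}
\sum_{i=1}^{|o|}\bigl(f(s\oplus o_i)-f(s)\bigr)\ge f(s\oplus o)-f(s)\ge\OPT-\sigma f(s).
\end{equation}
A mutation consists of a single insertion with probability $1/(2e)$, so it yields $s\oplus o_i$ with probability at least $p_j=1/(2enj)$. Lemma~\ref{lem:level} with $d=1$ and $m=k$ gives the ratio, with $\Ex[T]\le\sum_{j=1}^k4eknj=2ek^2(k+1)n$.

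If $\sigma=0$, apply this with a small positive $\sigma$. There are finitely many feasible sequences, so a ratio close enough to $1$ forces optimality.
\end{proof}

\begin{remark}
The curvature is never negative. Otherwise, by Eq.~\eqref{eq:tele}, appending the best item $k$ times would gain at least $\OPT/k$ in the first step and more in each later one. It can, however, exceed $k$: if $f(s)$ equals $\varepsilon$ or $1$ according to the first item of $s$, the curvature is $1/\varepsilon$. The induction in~\cite{qlft} multiplies an inequality by $1-\sigma/k$, and so needs $\sigma\le k$. Lemma~\ref{lem:level} does not.
\end{remark}

Suffix monotonicity gives $f(s\oplus o)\ge\OPT$, which is Eq.~\eqref{eq:curv} with $\sigma=1$. This proves the next theorem. The one after it is a special case, since prefixes and suffixes are subsequences.

\begin{theorem}\label{th:suffix}
If $f$ is prefix monotone, suffix monotone and prefix submodular, then the GSEMO attains ratio $1-1/e$ with $\Ex[T]\le2ek^2(k+1)n$.
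\end{theorem}

\begin{theorem}\label{th:subseq}
If $f$ is subsequence monotone and subsequence submodular, then the GSEMO attains ratio $1-1/e$ with $\Ex[T]\le2ek^2(k+1)n$.
\end{theorem}

\section{Analysis for Weakly Monotone and Strongly Submodular Functions}\label{sec:weak}

The second class appears to trade a weaker form of monotonicity for a stronger form of submodularity. In fact no monotonicity is lost. If an insertion lowered the value, repeating it would make the value negative. This is the familiar reason why a nonnegative concave function on a half-line is nondecreasing.

\begin{lemma}\label{lem:collapse}
Every strongly submodular $f:\cS\to\mathbb{R}_+$ is subsequence monotone.
\end{lemma}

\begin{proof}
Let $\delta=f(s\oplus v\oplus u)-f(s\oplus u)$ be the gain of any single insertion. Summing Eq.~\eqref{eq:strong} over $t=s\oplus v^i$ for $0\le i<N$ gives
\[
0\le f(s\oplus v^N\oplus u)\le f(s\oplus u)+N\delta.
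\]
As $N$ is arbitrary, $\delta\ge0$.
\end{proof}

\begin{theorem}\label{th:weak}
If $f$ is weakly monotone and strongly submodular, then the GSEMO attains ratio $1-1/e$ with $\Ex[T]\le2ek^2(k+1)n$.
\end{theorem}

\begin{proof}
The function is subsequence submodular by definition and subsequence monotone by Lemma~\ref{lem:collapse}. Apply Theorem~\ref{th:subseq}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:collapse} concerns the class as defined in~\cite{qlft}, where Eq.~\eqref{eq:strong} holds on all of $\cS$. It shows that an objective which can decrease under an insertion lies outside this class. If Eq.~\eqref{eq:strong} were assumed only for sequences of length below $2k$, Theorem~\ref{th:weak} would still follow from Lemma~\ref{lem:level}, by the interleaving idea of~\cite{qlft}. Given $|s|<k$, weak monotonicity provides a supersequence $w$ of $s$ with $|w|\le|s|+k$ and $f(w)\ge\OPT$. Insert the missing items from left to right. Each one enters in front of a suffix of $s$, so by Eq.~\eqref{eq:strong} it gains no more than if it were inserted there alone into $s$. These single insertions serve as the candidates, with $\sigma=1$.
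\end{remark}

\section{Analysis for DAG Monotone Submodular Functions}\label{sec:dag}

For this class, the GSEMO of~\cite{qlft} sorts a sequence topologically before evaluating or returning it. We may therefore identify sequences with sets of items and write $f(s)=h(E[s])$, where $E[s]$ is the set of edges with both ends in $s$.

\subsection{The Approximation Guarantee}

The candidates now add up to two items. Counting the edges of $o$ by degree is an idea from~\cite{tsk,mfkk}. We treat the first two items together, which avoids a rounding loss for odd $k$.

\begin{lemma}\label{lem:pairs}
For $k\ge2$, there is a family of at most $\Delta(k-1)$ sets $B\subseteq V$, each of size at most two, such that $\sum_B\bigl(f(s\cup B)-f(s)\bigr)\ge\OPT-f(s)$ for every $s$.
\end{lemma}

\begin{proof}
List $o$ in topological order or in its reverse, so that each item is adjacent to at most $\Delta$ earlier ones. Let the first set consist of the first two items, or of all of $o$ if it is shorter. For each later item, take the pairs it forms with its earlier neighbors, or the item alone if it has none. This gives at most $1+\Delta(k-2)\le\Delta(k-1)$ sets, and the sets $E[B]$ cover $E[o]$. Since $h$ is monotone and submodular,
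\[
\OPT-f(s)\le h\Bigl(E[s]\cup\bigcup_BE[B]\Bigr)-h(E[s])\le\sum_B\bigl(h(E[s]\cup E[B])-h(E[s])\bigr).
\]
Finally, $h(E[s]\cup E[B])\le f(s\cup B)$ by monotonicity.
\end{proof}

\begin{theorem}\label{th:dag}
If $f$ is DAG monotone submodular, then the GSEMO attains ratio $1-e^{-1/(2\Delta)}$ with $\Ex[T]\le4ek^2n^2$.
\end{theorem}

\begin{proof}
A mutation adds exactly a prescribed set of $a\le2$ new items with probability at least
\[
\frac1{e\,a!}\cdot\frac1{2^a}\cdot\frac{a!}{n^a}\ge\frac1{4en^2}.
\]
For $k\ge2$, apply Lemma~\ref{lem:level} to the candidates $s\cup B$, with $\sigma=1$, $d=2$, $m=\Delta(k-1)$ and $p_j=1/(4en^2)$. Both claims follow from $(k-1)/2\le\ell\le k/2$. For $k=1$, every iteration chooses $\emptyset$ and mutates it into $o$ with probability at least $1/(4en)$.
\end{proof}

\subsection{The Dependence on the Degree is Necessary}

The derivation of the ratio $1-e^{-1/2}$ in~\cite[Lemma~3]{qlft} treats $X\mapsto h(E[V(X)])$ as a submodular function, with a reference to~\cite{tsk}. Here $V(X)$ is the set of endpoints of the edges in $X$. This function need not be submodular. On a path with three edges and $h(X)=|X|$, the two outer edges have value $1$ each and value $3$ together. The next theorem shows that the conclusion fails as well.

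\begin{theorem}\label{th:lower}
Fix integers $\Delta\ge1$ and $q\ge3$, and a ratio $\rho$ with $(q-2)/(2\Delta)<\rho\le1$. There is a constant budget $k$ with the following property. For every $n\ge4k$, there is a DAG instance with modular $h$ and degree parameter $\Delta$ on which the GSEMO needs $\Ex[T]=\Omega(n^q)$ to attain ratio $\rho$.
\end{theorem}

\begin{proof}
Choose $c$ with $(q-2)/2<c<\rho\Delta$, and then $k>\Delta$ with $ck<\rho\Delta(k-\Delta)$. Take $k$ \emph{core} items $v_1,\dots,v_k$, with an edge $(v_a,v_b)$ of weight $1$ whenever $0<b-a\le\Delta$. The other $n-k$ items are \emph{decoys}, each carrying only a self-loop of weight $c$. Let $h$ be the total weight. The core shows that $\OPT\ge\Delta(k-\Delta)$, so no feasible sequence of decoys has value $\rho\cdot\OPT$ or more.

Call $P$ \emph{trapped} if it consists of one sequence of decoys of each length $0,\dots,2k-1$. The population becomes trapped if each of the first $2k-1$ iterations chooses the longest member and inserts a single decoy. As $n\ge4k$, each of these steps has probability at least $\frac1{2k}\cdot\frac1{2e}\cdot\frac12$. Thus $P$ is trapped before time $T$ with probability at least $(8ek)^{-2k}$.

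Let $P$ be trapped. An offspring of length $L<2k$ with $j$ core items, where $0<j<q$, has value at most
\[
c(L-j)+j(j-1)/2<cL,
\]
and is rejected. An offspring without core items replaces only the member of its own length, and one of length at least $2k$ is rejected. To leave the trap, a single mutation must therefore insert at least $q$ core items.

Condition on the number $r$ of operations. If $r\le n/4$, then at least $n/4$ items are available at every insertion, so each operation inserts a core item with conditional probability at most $4k/n$. By a union bound, the probability of leaving is at most $(4kr/n)^q$. For $r>n/4$ this bound is trivial. An iteration thus leaves the trap with probability at most $(4k/n)^q\,\Ex[r^q]$, and the Poisson moment $\Ex[r^q]$ is a constant. Hence
\[
\Ex[T]\ge\frac{(8ek)^{-2k}}{(4k)^q\,\Ex[r^q]}\;n^q.\qedhere
\]
\end{proof}

Take $q=3$. Since $1-e^{-1/2}>1/4$, for every $\Delta\ge2$ the ratio $1-e^{-1/2}$ requires $\Omega(n^3)$ expected iterations at a constant budget $k$. This contradicts the bound $4ek^2n^2$ in~\cite[Theorem~5]{qlft}. More generally, no ratio above $1/(2\Delta)$ can be guaranteed in that time. As $1-e^{-x}\ge x(1-x/2)$ for $x\ge0$, Theorem~\ref{th:dag} is optimal up to a factor $1-1/(4\Delta)$. Finally, for any $\rho>0$ and any $q$ we may take $\Delta$ large. So the GSEMO attains no constant ratio on the whole class in expected time polynomial in $n$ and $k$.

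\section{Conclusion}\label{sec:end}

The four classes in Theorems~\ref{th:prefix}--\ref{th:weak} form a chain under inclusion. One telescoping sum and one level argument give the guarantees of~\cite{qlft} for all of them, and the only mutation needed is to append an item. With pairs of items in place of single items, the same level argument matches the known ratio for DAG monotone submodular functions, while a ratio independent of the degree is out of reach for the GSEMO. It remains open where between $1-e^{-1/(2\Delta)}$ and $1/(2\Delta)$ its exact guarantee lies for expected time $4ek^2n^2$.

\end{document}
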